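# Exact Asymptotic Minimax Regret under Global–Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global–local prior requires a global parameter and a distribution for the local scales. We ask how much squared error is lost when both have to be learned from the data, in a model where every observation has its own unknown variance. For $n$ means, the smallest worst-case excess over the Bayes risk is asymptotic to $(\log n)^3/(3\pi^4)$ under an exponential prior with mean 2 on the variances. Under an inverse gamma$(\alpha,\beta)$ prior it is asymptotic to $\beta(\log n)^2/\{(4\alpha-1)\pi^2\}$, provided $\alpha$ exceeds an explicit threshold. With known unit variances it is asymptotic to $(\log n)^2/(2\pi^2)$. The upper bounds hold over nonparametric classes of heavy tailed local priors, with no moment assumption. The matching lower bounds hold in every contamination neighbourhood of priors such as the horseshoe.

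## 1 Introduction

Since the horseshoe of Carvalho et al. (2010), global–local priors have been a standard way to estimate many normal means. The posterior mean shrinks each observation by an amount that depends on a global parameter and on a heavy tailed prior for the local scales. Risk bounds with known variances are given by van der Pas et al. (2014) and Ghosh and Chakrabarti (2017), among others. Bandyopadhyay and Ghosh (2026a) give each observation its own unknown variance, with an exponential or an inverse gamma prior. A generalized inverse Gaussian prior is treated in Bandyopadhyay and Ghosh (2026b).

In these papers the user chooses the local prior. The global parameter can be estimated (van der Pas et al., 2017), and with known variances the whole distribution of the scales is often estimated in practice (Stephens, 2017). We determine what it costs to learn this distribution, and how the cost depends on the prior for the variances.

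The cost is measured by the empirical Bayes regret (Robbins, 1956), summed over the $n$ means. Singh (1979) obtained rates for continuous exponential families. For normal means with known variance, the bounds of Jiang and Zhang (2009) are polylogarithmic for light tailed priors, but polynomial in $n$ under a moment condition alone. Polyanskiy and Wu (2021) found the optimal orders in the Poisson model and proved logarithmic lower bounds in the normal model. Chen and Wu (2026) showed that $(\log n/\log\log n)^2$ is the optimal order for compactly supported normal means. These results determine the regret at best up to a constant factor. We know of no earlier exact constant for a nonparametric class in these models, nor of the optimal order for global–local priors.

We obtain both the order and the constant. The constant does not depend on the global parameter, on the tail index of the local prior, or on the size of the neighbourhood in which the prior is known to lie. The exponential prior on the variances costs an extra factor of order $\log n$, whereas an inverse gamma prior with a large enough shape parameter does not.

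Several tools are borrowed. Our expressions for the Bayes rules are Tweedie-type formulas; see Robbins (1956), Efron (2011), Torres (2026) and Zhao and Sugasawa (2026). Sharp frequency cutoffs for analytic functions go back at least to Golubev et al. (1996), and the limited resolution of Laplace inversion was studied by McWhirter and Pike (1978). We use the Takenaka–Malmquist functions (Walsh, 1935), with nearly geometric nodes in the spirit of Newman (1964). We localize them by a version of the fast decreasing polynomials of Ivanov and Totik (1990). As in Polyanskiy and Wu (2021), the lower bounds perturb a fixed prior in many directions at once.

Section 2 states the results for the exponential prior and for known variances, and Section 3 those for the inverse gamma prior. The lemmas and proofs are in Sections 4 and 5. Section 6 contains some final remarks.

## 2 The Results: Exponential prior

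We use the model of Bandyopadhyay and Ghosh (2026a), leaving the law of the shrinkage factors unspecified. Independently for $i=1,\dots,n$:

(i) $X_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2)$;

(ii) $\theta_i\mid\sigma_i^2,\lambda_i^2\sim N(0,\sigma_i^2\lambda_i^2\tau^2)$;

(iii) $\kappa_i=(1+\lambda_i^2\tau^2)^{-1}$ is independent of $\sigma_i^2$ and has an unknown distribution $G$ on $(0,1]$;

(iv) $\sigma_i^2$ has density $\frac12\exp(-\sigma_i^2/2)$.

For comparison we also consider

(iv′) $\sigma_i^2=1$.

Let $p_\kappa$ be the density of $X_i$ given $\kappa_i=\kappa$. For a finite signed measure $\Delta$ on $(0,1]$ put
$$m_\Delta(x)=\int p_\kappa(x)\,d\Delta(\kappa),\qquad A_\Delta(x)=x\int\kappa\, p_\kappa(x)\,d\Delta(\kappa).$$
The Bayes estimator is $\mathbb E(1-\kappa_i\mid X_i)X_i=X_i-g_G(X_i)$, where $g_G=A_G/m_G$. Under (iv′), $g_G=-m_G'/m_G$. Under (iv), $p_\kappa(x)=\frac12\sqrt\kappa\, e^{-\sqrt\kappa|x|}$, so the rule involves a second derivative:
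$$g_G(x)=x\,m_G''(x)/m_G(x),\qquad x\ne0.$$

The Bayes risk is finite, since $\mathbb E(X_i-\theta_i)^2=\mathbb E\sigma_i^2$. The regret of an estimator $\hat\theta=\hat\theta(X_1,\dots,X_n)$ is the excess of $\sum_i\mathbb E(\hat\theta_i-\theta_i)^2$ over the Bayes risk. By orthogonality it equals
$$\mathrm{Reg}_n(\hat\theta,G)=\sum_{i=1}^n\mathbb E_G\{\hat\theta_i-X_i+g_G(X_i)\}^2. \tag{1}$$

Our only assumption on $G$ is that the local scales have tails at least as heavy as a power. For $a>0$ and $0<c<1$ let
$$\mathcal G(a,c)=\{G:\ G((t/2,t])\ge ct^a\ \text{ for all } 0<t\le c\}.$$

Call $G_0$ a *standard prior of index $a$* if it arises from a fixed $\tau>0$ and a proper density proportional to $(\lambda^2)^{-a-1}L(\lambda^2)$, with $L$ positive, nondecreasing and bounded. These are the local priors of Bandyopadhyay and Ghosh (2026a), and the horseshoe has $a=1/2$. The density of such a $G_0$ is asymptotic to a positive multiple of $\kappa^{a-1}$ as $\kappa\to0$. Hence, for $0<\epsilon<1$, the contamination class (Berger and Berliner, 1986)
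$$\mathcal C(G_0,\epsilon)=\{(1-\epsilon)G_0+\epsilon H:\ H\text{ a distribution on }(0,1]\}$$
is contained in $\mathcal G(a,c)$ for all small $c$.

Put $k=1$ under (iv′) and $k=2$ under (iv), and let
$$\gamma_1=\frac1{2\pi^2},\qquad \gamma_2=\frac1{3\pi^4}.$$
The first theorem gives one estimator for all the classes $\mathcal G(a,c)$.

**Theorem 2.1.** *There is an estimator $\hat\theta$, not depending on $a$ or $c$, such that for every nonempty class $\mathcal G(a,c)$,*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G(a,c)}\frac{\mathrm{Reg}_n(\hat\theta,G)}{(\log n)^{k+1}}\le\gamma_k .$$

The second theorem shows that the constant cannot be lowered, even if the prior is known up to an arbitrarily small fixed contamination.

**Theorem 2.2.** *For every standard prior $G_0$ and every $0<\epsilon<1$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{G\in\mathcal C(G_0,\epsilon)}\frac{\mathrm{Reg}_n(\hat\theta,G)}{(\log n)^{k+1}}\ge\gamma_k .$$

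Thus the minimax regret is asymptotic to $\gamma_k(\log n)^{k+1}$ over every class that lies between $\mathcal C(G_0,\epsilon)$ and $\mathcal G(a,c)$.

## 3 The Results: Inverse Gamma prior

We keep (i)–(iii) and replace (iv) by

(iv″) $\sigma_i^2$ has density $\{\beta^\alpha/\Gamma(\alpha)\}(\sigma_i^2)^{-\alpha-1}\exp(-\beta/\sigma_i^2)$, with $\alpha>1$ and $\beta>0$ given.

The condition $\alpha>1$ makes $\mathbb E\sigma_i^2$ finite, so (1) still holds.

**Theorem 3.1.** *There is an estimator $\hat\theta$, not depending on $a$ or $c$, such that for every nonempty class $\mathcal G(a,c)$ with $\alpha>2a$,*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal G(a,c)}\frac{\mathrm{Reg}_n(\hat\theta,G)}{(\log n)^2}\le\frac{\beta}{(4\alpha-1)\pi^2}.$$

The next theorem shows that neither the constant nor the threshold $2a$ can be improved.

**Theorem 3.2.** *Let $G_0$ be a standard prior of index $a$, let $0<\epsilon<1$, and let $\mathrm{Reg}_n^*$ be the minimax regret over $\mathcal C(G_0,\epsilon)$.*

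*(a) If $\alpha>2a$, then $\mathrm{Reg}_n^*\sim\beta(\log n)^2/\{(4\alpha-1)\pi^2\}$.*

*(b) If $\alpha<2a$, then $\mathrm{Reg}_n^*\ge n^\delta$ for some $\delta>0$ and all large $n$.*

For the horseshoe, part (a) covers every $\alpha>1$.

## 4 Proofs: Exponential prior

Write $\ell=\log n$. The generic constant $C$ may depend on fixed parameters such as $a$ and $c$, but not on $n$ or on the member $G$ of the class. The norm $\|\Delta\|$ is the total variation.

We treat (iv′) and (iv) together. Define $u\ge0$ and $r\in(0,1]$ by
$$x^2=(2/k)u^k,\qquad \kappa=r^k,$$
and let $U_i$ correspond to $X_i$. Given $r$, the variable $U_i$ is gamma with shape $k/2$ and rate $r$. Its marginal density is $wM_G$, where
$$w(u)=\frac{u^{k/2-1}}{\Gamma(k/2)},\qquad M_G(u)=\int r^{k/2}e^{-ru}\,dG .$$
We write $M=M_G$ and $q=M/w$. Then $g_G(x)=(-1)^kx\,M^{(k)}(u)/M(u)$.

The proofs use four lemmas.

**Lemma 4.1.** *For $G\in\mathcal G(a,c)$,*
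$$M(u)\ge C^{-1}(1+u)^{-k(a+1/2)},\qquad q(u)\le1,\qquad |g_G(x)|\le C(1+u)^{-1/4}.$$

*Proof.* For the first bound, restrict the integral to $t/2<\kappa\le t$ with $t=\min(c,u^{-k})$. The second is clear for $k=2$, and follows from $\sqrt{\pi z}\,e^{-z}\le1$ for $k=1$.

For any $\rho>0$ we have $\mathbb E(\kappa\mid U=u)\le\rho^k+e^{-\rho u}/M(u)$. Taking $\rho$ to be a large multiple of $\log(2+u)/u$ gives $|g_G(x)|\le Cu^{-k/2}\log^k(2+u)$ for $u\ge1$. For $u\le1$ use $|g_G(x)|\le|x|$. ∎

The main lemma concerns an orthonormal system of exponential sums. For $\Xi\ge1$ and $R\in[1/2,2]$ let
$$t_j=\frac{(j-\frac12)\pi}{\Xi},\qquad r_j=\frac R{\cosh t_j},\qquad B_j(s)=\prod_{l\le j}\frac{s-r_l}{s+r_l},$$
and let $e_j$ be the function on $(0,\infty)$ with Laplace transform
$$\tilde e_j(s)=\frac{\sqrt{2r_j}}{s+r_j}\,B_{j-1}(s).$$
These are the Takenaka–Malmquist functions. For any distinct positive nodes, $e_1,\dots,e_j$ form an orthonormal basis of the span of $e^{-r_1u},\dots,e^{-r_ju}$ in $L^2(0,\infty)$. For $J\le\infty$ and $d=0,1,2$ put $V_d(u)=\sum_{j\le J}e_j^{(d)}(u)^2$.

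**Lemma 4.2.**

*(a) $V_d(u)\le C\min\{\Xi,\ (\Xi/u)^{1/2},\ \Xi/u\}^{2d+1}$.*

*(b) If $\Xi\to\infty$ and $J/\Xi\to\infty$, then*
$$\frac2k\int_0^\infty u^kV_k(u)\,du\sim R^k\gamma_k(\pi\Xi)^{k+1}.$$
*The same holds for the integral over $[\Xi^{1/2},\Xi^2]$.*

*(c) For $0<r\le R$ and $u>0$,*
$$\Big|(-r)^de^{-ru}-\sum_{j=1}^\infty\tilde e_j(r)e_j^{(d)}(u)\Big|\le Cr^{-1/2}\,\Xi^5e^{-\pi\Xi/2}.$$

*(d) The coefficients of $e_j$ in terms of the functions $e^{-r_lu}$ are at most $Ce^{\pi\Xi/2}$ in absolute value.*

*Proof.* Changing $R$ from 1 replaces $e_j(u)$ by $\sqrt R\,e_j(Ru)$, so we take $R=1$. We may also take $J$ finite, because $V_d$ increases with $J$ and our upper bounds will not depend on $J$.

*The nodes.* Put
$$\Phi_j(\omega)=\sum_{l\le j}\frac{2r_l}{\omega^2+r_l^2},\qquad \varphi(\omega)=\frac1{|\omega|\sqrt{1+\omega^2}} .$$
The summands are the values at $t_l$ of $2\cosh t/(1+\omega^2\cosh^2t)$. On $t\ge0$ this function is unimodal, is at most $3\varphi(\omega)$, and has integral $\pi\varphi(\omega)$. Comparing the sum with the integral gives
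$$|\Phi_\infty(\omega)-\Xi\varphi(\omega)|\le6\varphi(\omega),\qquad S:=2\sum_{l\le J}r_l\le\Xi+6, \tag{2}$$
where the second bound follows from the first as $\omega\to\infty$. If $J/\Xi\to\infty$, then $\sum_{l>J}r_l=o(\Xi)$. Thus, in the setting of (b), $\Phi_J(\omega)/\Xi\to\varphi(\omega)$ for each $\omega\ne0$.

*Proof of (a).* Let $\mathbf e=(e_1,\dots,e_J)^T$. Then $\mathbf e'=-Q\mathbf e$ for a triangular matrix $Q$, and $e_j(0)=\sqrt{2r_j}$. Integrating $(\mathbf e\mathbf e^T)'$ gives
$$Q+Q^T=\mathbf e(0)\mathbf e(0)^T. \tag{3}$$
Hence $|\mathbf e(u)|$ is nonincreasing, and the Frobenius norm of $Q$ is at most $S$. So, for any choice of nodes,
$$V_d(u)\le S^{2d+1}. \tag{4}$$

Next let $0<\eta<1$, and let $\Omega>0$ satisfy $\Phi_J(\Omega)\le(1-\eta)u$. We claim that
$$V_d(u)^{1/2}\le\Big\{\frac{\Omega^{2d+1}}{(2d+1)\pi}\Big\}^{1/2}+C_\eta\,u^{-1/2}(\Omega+1/u)^d. \tag{5}$$
Let $h=v^T\mathbf e$ with $|v|=1$. By the residue theorem,
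$$h^{(d)}(u)=\frac1{2\pi\mathrm i}\int s^de^{su}\tilde h(s)\,ds,$$
where the contour consists of the segment $[-\mathrm i\Omega,\mathrm i\Omega]$ and the arcs $s=-y\pm\mathrm i\sqrt{\Omega^2+y^2}$, $y\ge0$. By the Cauchy–Schwarz inequality and Plancherel's identity, the segment contributes at most the first term of (5).

On the arcs $\operatorname{Re}s^2=-\Omega^2$. Using $\log z\le(z-1/z)/2$ for $z\ge1$,
$$\log\frac{|s-r_l|}{|s+r_l|}\le\frac{2r_ly}{|s^2-r_l^2|}\le\frac{2r_ly}{\Omega^2+r_l^2}.$$
So $|B_J(s)|\le e^{(1-\eta)uy}$, and a telescoping sum gives
$$|\tilde h(s)|^2\le\sum_{j\le J}|\tilde e_j(s)|^2=\frac{|B_J(s)|^2-1}{2y}\le u\,e^{2(1-\eta)uy}.$$
The arcs therefore contribute at most $C\sqrt u\int_0^\infty(\Omega+y)^de^{-\eta uy}\,dy$. Taking the supremum over $v$ proves (5).

By (2) we may define $\Omega$ through $(\Xi+6)\varphi(\Omega)=(1-\eta)u$. If $\eta=1/2$ and $u\ge1/\Xi$, both $\Omega$ and $1/u$ are at most $C\min\{(\Xi/u)^{1/2},\Xi/u\}$. Together with (4), this proves (a).

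*Proof of (b).* Substitute $u=\Xi z$. By (a), $z^kV_k(\Xi z)\le C\min(z^{-1/2},z^{-k-1})$, which is integrable. So the range outside $[\Xi^{1/2},\Xi^2]$ is negligible. For fixed $z$ the second term of (5) tends to zero. Applying the reverse Fatou lemma and then letting $\eta\to0$,
$$\limsup\ \Xi^{-k-1}\int u^kV_k\,du\le\frac1\pi\int_0^\infty\!\!\int_0^{\varphi(\omega)}z^k\omega^{2k}\,dz\,d\omega=\begin{cases}1/4,&k=1,\\ 1/(3\pi),&k=2.\end{cases}$$
This is the upper bound in (b).

For the lower bound with $k=1$, put $\psi=\mathbf e(0)^T\mathbf e$, so that $\tilde\psi=1-B_J$. By (3), $V_1'=-(\psi')^2$, and so $\int uV_1\,du=\frac12\int(u\psi')^2du$. The Laplace transform of $u\psi'$ is $sB_J'-1+B_J$. At $s=\mathrm i\omega$ its modulus is at least $|\omega|\Phi_J(\omega)-2$. Plancherel's identity and Fatou's lemma give
$$\liminf\ \Xi^{-2}\int uV_1\,du\ge\frac1{4\pi}\int_{\mathbb R}\omega^2\varphi(\omega)^2\,d\omega=\frac14 .$$

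For $k=2$, the Laplace transform of $u\mathbf e''$ is $-s^2\tilde{\mathbf e}'-2s\tilde{\mathbf e}+\mathbf e(0)$. At $s=\mathrm i\omega$,
$$|\tilde e_j|^2=\Phi_j-\Phi_{j-1}\le\frac1{|\omega|},\qquad \frac{\tilde e_j'}{\tilde e_j}=-\Phi_{j-1}-\frac1{s+r_j}.$$
Since $\operatorname{Re}\{1/(s+r_j)\}>0$, it follows that
$$|\tilde{\mathbf e}'|^2\ge\sum_{j\le J}\Phi_{j-1}^2(\Phi_j-\Phi_{j-1})\ge\tfrac13(\Phi_J-1/|\omega|)_+^3 .$$
For fixed $\omega\neq0$, both $|\tilde{\mathbf e}|^2$ and $|\mathbf e(0)|^2$ are $O(\Xi)$. Hence
$$\liminf\ \Xi^{-3}\int u^2V_2\,du\ge\frac1{6\pi}\int_{\mathbb R}\omega^4\varphi(\omega)^3\,d\omega=\frac1{3\pi}.$$

*Proof of (c).* Let $\chi(t)=\log\coth(|t|/2)$. This function decreases on $(0,\infty)$, has a logarithmic singularity at zero, and satisfies $\int_0^\infty\chi=\pi^2/4$. For $r=1/\cosh t$,
$$\log\frac{r+r_l}{|r-r_l|}=\chi(t-t_l)+\chi(t+t_l). \tag{6}$$
The points $\pm t_l$ form a grid of spacing $\pi/\Xi$. Therefore
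$$-\log|B_\infty(r)|\ge\frac{2\Xi}\pi\int_{\pi/\Xi}^\infty\chi\ \ge\ \frac{\pi\Xi}2-2\log\Xi-C .$$

There is nothing to prove if $r$ is a node. Otherwise append $r$ to the first $J$ nodes, and let $e_*$ be the resulting $(J+1)$st function. Then
$$e^{-ru}-\sum_{j\le J}\tilde e_j(r)e_j(u)=(2r)^{-1/2}B_J(r)\,e_*(u).$$
By (4), $|e_*^{(d)}|\le(S+2)^{5/2}$. Differentiate $d$ times and let $J\to\infty$.

*Proof of (d).* The residue of $\tilde e_j$ at $-r_i$ has modulus at most $C\prod_{l\ne i}(r_i+r_l)/|r_i-r_l|$. By (6), the logarithm of this product is at most $2\sum_{l\ge1}\chi(l\pi/\Xi)\le\pi\Xi/2$. ∎

The remaining two lemmas will also be used in Section 5.

**Lemma 4.3.** *Let $m>0$, $g=A/m$ and $|g|\le\bar g$. Given real numbers $\hat A$ and $\hat m$, let $\hat g$ be the point of $[-\bar g,\bar g]$ nearest to $\hat A/\hat m$ if $\hat m>0$, and let $\hat g=0$ otherwise. Then*
$$m|\hat g-g|\le|\hat A-A|+3\bar g\,|\hat m-m| .$$

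*Proof.* In both cases $\hat m|\hat g-g|\le|\hat A-g\hat m|\le|\hat A-A|+\bar g|\hat m-m|$. Add $(m-\hat m)|\hat g-g|\le2\bar g|\hat m-m|$. ∎

**Lemma 4.4.** *Consider any of the three variance priors. Suppose that $g_G$ is bounded uniformly over $\mathcal C(G_0,\epsilon)$, and that $m_0=m_{G_0}$ satisfies $m_0(x)\ge(2+|x|)^{-C}$. Fix $\delta\in(0,1/2)$. For each $n$ let $\Delta_1,\dots,\Delta_J$, with $J\le\ell^2$, be signed measures on $(0,1]$ such that*
$$\|\Delta_j\|\le n^{1/2-\delta},\qquad \int\Big(\sum_jv_jm_{\Delta_j}\Big)^2\frac{dx}{m_0}\le|v|^2\quad\text{for all }v\in\mathbb R^J. \tag{7}$$
*Then the square root of the minimax regret over $\mathcal C(G_0,\epsilon)$ is at least*
$$(1-o(1))\Big\{\sum_{j}\int_{|x|\le\ell^2}\frac{A_{\Delta_j}^2}{m_0}\,dx\Big\}^{1/2}-C\sqrt J .$$

*Proof.* By (7), $\mu_j=\int m_{\Delta_j}$ satisfies $|\mu_j|\le1$. Replace $\Delta_j$ by $\Delta_j-\mu_jG_0$. This projects $m_{\Delta_j}$ orthogonally in $L^2(1/m_0)$, so the second condition in (7) is preserved. It adds at most 1 to $\|\Delta_j\|$, and changes the square root in the conclusion by at most $C\sqrt J$. We may thus assume that each $\Delta_j$ has total mass zero.

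Put $h=n^{-1/2+\delta/2}$ and $\epsilon_n=h\sum_j\|\Delta_j\|=O(n^{-\delta/3})$. For $t\in[-h,h]^J$ and large $n$,
$$G_{(t)}=(1-\epsilon_n)G_0+\sum_j\big(h|\Delta_j|+t_j\Delta_j\big)$$
belongs to $\mathcal C(G_0,\epsilon)$. Write $m_{(t)}$ and $g_{(t)}$ for the corresponding functions. We have $(1-\epsilon_n)m_0\le m_{(t)}\le m_0+C\epsilon_n$. So the Fisher information matrix of one observation is at most $(1-\epsilon_n)^{-1}I$, and $m_{(t)}/m_0\to1$ uniformly on $|x|\le\ell^2$.

Give $t$ the density $\prod_jh^{-1}\cos^2(\pi t_j/2h)$, whose information matrix is $\pi^2h^{-2}I=o(n)I$. We use the van Trees inequality (Gill and Levit, 1995) in the following form. For a unit vector $v$, the Bayes mean squared error for a smooth function $\psi(t)$ is at least $(\mathbb E\,v^T\nabla\psi)^2$ divided by the sum of the expected sample information and the prior information in direction $v$. Choosing the best $v$, every estimator of $g_{(t)}(x)$ from $n-1$ observations has Bayes mean squared error at least
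$$(1-o(1))\,n^{-1}\,|\mathbb E\nabla_t\, g_{(t)}(x)|^2 .$$

Apply this to the $i$th term of (1) with $X_i=x$ fixed, integrate using $m_{(t)}\ge(1-\epsilon_n)m_0$, and sum over $i$. The average regret is then at least
$$(1-o(1))\int_{|x|\le\ell^2}|\mathbb E\nabla_t\, g_{(t)}(x)|^2\,m_0(x)\,dx .$$
Finally, $\partial g_{(t)}/\partial t_j=(A_{\Delta_j}-g_{(t)}m_{\Delta_j})/m_{(t)}$ and $\sum_j\int m_{\Delta_j}^2/m_0\le J$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.1.** We construct an estimate $\hat g$ of $g_G$ from $n-1$ observations. We then put $\hat\theta_i=X_i-\hat g(X_i)$, with $\hat g$ computed from the observations other than $X_i$. By (1), the regret equals $n\int\mathbb E(\hat g-g_G)^2m_G\,dx$.

*The estimator.* For $u>n^3$ put $\hat g=0$. By Lemma 4.1 this range contributes $o(1)$ to the regret. For $u\le n^3$ use Lemma 4.2 with $J=\infty$ and $R=1+3/\log\ell$, and choose $\Xi$ and an integer $N$ as follows.

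| Range of $u$ | $\Xi$ | $N$ |
|---|---|---|
| $I_1=(0,(\log\ell)^4]$ | $(\ell+\sqrt\ell)/\pi$ | $0$ |
| $I_2=((\log\ell)^4,\ell^{20}]$ | $(\ell+\sqrt\ell)/\pi$ | $\lceil(\log\ell)^3\rceil$ |
| $I_3=(\ell^{20},n^3]$ | $\ell^4$ | $\lceil\ell^3\rceil$ |

Let
$$b_u(y)=\{1-(2^{1-y/u}-1)^2\}^N=\{4\cdot2^{-y/u}(1-2^{-y/u})\}^N .$$
Then $b_u(u)=1$, $b_u'(u)=0$ and $|b_u''(u)|\le N/u^2$. For $d\in\{0,k\}$ we estimate $D_d=(b_uM)^{(d)}(u)$ by
$$\hat D_d=\frac1{n-1}\sum_{l=1}^{n-1}\frac{b_u(U_l)}{w(U_l)}\sum_{j=1}^\infty e_j^{(d)}(u)\,e_j(U_l).$$
Since $M(u)=D_0$ and $M^{(k)}(u)=D_k-b_u^{(k)}(u)D_0$, we define $\hat g$ by Lemma 4.3 with
$$\hat m=\hat D_0,\qquad \hat A=(-1)^kx\{\hat D_k-b_u^{(k)}(u)\hat D_0\},\qquad \bar g=(1+u)^{-1/4}\log\ell .$$
For large $n$ both $|g_G(x)|$ and $|xb_u^{(k)}(u)|$ are at most $\bar g$. Lemma 4.3 and Minkowski's inequality give
$$\mathrm{Reg}_n^{1/2}\le\Big\{\frac{2n}k\int_0^{n^3}u^k\,\mathbb E(\hat D_k-D_k)^2\frac{du}q\Big\}^{1/2}+4\Big\{n\int_0^{n^3}\bar g^2\,\mathbb E(\hat D_0-D_0)^2\frac{du}q\Big\}^{1/2}+o(1). \tag{8}$$

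*Bias.* The function $b_u$ is a combination of exponentials with rates in $[0,2N/u]\subset[0,R-1]$, and the absolute values of its coefficients sum to $8^N$. Hence $b_u(y)M(y)=\int e^{-ry}d\nu(r)$ for a signed measure $\nu$ on $(0,R]$ with $\int r^{-1/2}d|\nu|\le8^N$. By Lemma 4.2(c),
$$|\mathbb E\hat D_d-D_d|\le C\,8^N\,\Xi^5e^{-\pi\Xi/2}.$$
For large $n$ this is at most $n^{-1/2}e^{-\sqrt\ell/3}$ on $I_1\cup I_2$, and at most $e^{-\ell^4}$ on $I_3$. The function $1/q$ is integrable at zero and grows at most polynomially. So the bias contributes $o(1)$ to (8).

*Variance.* By orthonormality,
$$(n-1)\operatorname{Var}\hat D_d\le V_d(u)\,\sup_{y>0}\,b_u(y)^2q(y). \tag{9}$$
We claim that the supremum is at most $(1+o(1))q(u)$, uniformly over $u\in I_2\cup I_3$ and $G\in\mathcal G(a,c)$. Write $y=tu$ and $\Lambda=-\log M(u)$.

For $t\le1$, log-convexity of $M$ and $M(0)\le1$ give $q(y)/q(u)\le e^{\Lambda(1-t)}$. Also $b_u(y)^2\le e^{-N(1-t)^2/2}$. The product is at most $e^{\Lambda^2/(2N)}$, which tends to 1 because $\Lambda\le C\log(2+u)$.

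For $t\ge1$ we have $q(y)/q(u)\le\sqrt t$, and $\sup_{t\ge1}\sqrt t\,b_u(tu)^2\to1$ as $N\to\infty$. This proves the claim.

We now insert (9) into the two expressions in braces in (8).

- On $I_1$ the supremum in (9) is at most 1, and $1/q(u)\le u^{-1/2}(\log\ell)^C$. By Lemma 4.2(a), $u^dV_d(u)\le C\ell^d\min\{\ell,(\ell/u)^{1/2}\}$. Both contributions are $O(\ell^{k+1/2}(\log\ell)^C)$.
- On $I_2$ the first contribution is at most $(1+o(1))\gamma_k\ell^{k+1}$, by Lemma 4.2(b). The second is $O(\ell\log^2\ell)$, since $V_0\le C\ell/u$.
- On $I_3$ we have $V_d\le C(\ell^4/u)^{2d+1}$, and both contributions are $o(1)$.

The theorem follows from (8). ∎

**Proof of Theorem 2.2.** Let $q_0=M_{G_0}/w$. The behaviour of the density of $G_0$ at zero gives $q_0(u)\sim c_1^2u^{-2\mu}$ as $u\to\infty$, where $c_1>0$ and $2\mu=ka+k-1>0$. Also $q_0(u)\ge C^{-1}\sqrt u$ on $(0,1]$.

Fix $0<\eta<1/4$, and for $0<\rho<\eta$ put
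$$b(u)=(1-\eta)\,c_1\,(1-e^{-\rho u})\,\frac1{\Gamma(\mu)}\int_0^\rho r^{\mu-1}e^{-ru}\,dr .$$
Then $b(u)\le(1-\eta)c_1u^{-\mu}$ and $b(u)\le C\rho^{\mu+1}u$. We can therefore fix $\rho$ so small that $b^2\le q_0$ everywhere. Moreover,
$$\lim_{u\to\infty}\frac{b(u)^2}{q_0(u)}=(1-\eta)^2,\qquad b^{(d)}(u)^2\le Cu^{-2d}q_0(u)\quad(u\ge1,\ d=1,2). \tag{10}$$

Use Lemma 4.2 with $R=1-2\rho$, $\Xi=(1-\eta)\ell/\pi$ and $J=\lceil\Xi\log\ell\rceil$. The function $b$ is the Laplace transform of a fixed finite signed measure on $[0,2\rho]$. So for $j\le J$, the product $be_j$ is the Laplace transform of a signed measure on $[r_J,1]$, where $r_J\ge C^{-1}\ell^{-\pi}$. Dividing that measure by $r^{k/2}$ gives $\Delta_j$ with $M_{\Delta_j}=be_j$. By Lemma 4.2(d), for large $n$,
$$\|\Delta_j\|\le CJ\ell^{\pi}e^{\pi\Xi/2}\le n^{1/2-\eta/3}.$$
The integral in (7) equals $\int(\sum_jv_je_j)^2b^2/q_0\,du$, which is at most $|v|^2$. In view of Lemma 4.1, all the hypotheses of Lemma 4.4 hold.

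The sum in the conclusion of Lemma 4.4 is at least
$$\frac2k\sum_{j\le J}\int_{\Xi^{1/2}}^{\Xi^2}u^k\{(be_j)^{(k)}\}^2\,\frac{du}{q_0}.$$
Expand the derivative. By (10) and Lemma 4.2(a), the terms in which $b$ is differentiated have total squared norm $O(J)$ if $k=1$, and $O(J+\Xi^{3/2})$ if $k=2$. Both are $o(\ell^{k+1})$. By (10) and Lemma 4.2(b), the terms $be_j^{(k)}$ have total squared norm asymptotic to
$$(1-\eta)^{k+3}(1-2\rho)^k\,\gamma_k\,\ell^{k+1}.$$
Since $J=o(\ell^{k+1})$, the theorem follows on letting $\eta\to0$. ∎

## 5 Proofs: Inverse Gamma prior

Dividing the observations and the means by $\sqrt{2\beta}$ divides the regret by $2\beta$, so we take $\beta=1/2$. With $p=\alpha+1/2$ and a normalizing constant $c_\alpha$,
$$p_\kappa(x)=c_\alpha\sqrt\kappa\,(1+\kappa x^2)^{-p}.$$
Write $m=m_G$. For a smooth function $h$ define
$$\mathcal Th(x)=-\int_0^1s^{2\alpha-1}h'(sx)\,ds=-\frac{h(x)}x+\frac{2\alpha-1}{x^{2\alpha}}\int_0^xy^{2\alpha-2}h(y)\,dy, \tag{11}$$
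where the second form holds for $x>0$. The constant in the theorems comes from the function
$$W(z)=\frac1\pi\int_0^1\xi^2\Big(\int_0^1s^{2\alpha-1}\sin(s\xi z)\,ds\Big)^2d\xi .$$
By Plancherel's identity,
$$\int_{\mathbb R}W(z)\,dz=\int_0^1\frac{\xi\,d\xi}{4\alpha-1}=\frac1{2(4\alpha-1)}. \tag{12}$$
We need three further lemmas.

**Lemma 5.1.** *For every finite signed measure $\Delta$, $A_\Delta=\mathcal Tm_\Delta$. For $G\in\mathcal G(a,c)$,*
$$m(x)\ge C^{-1}(1+|x|)^{-2a-1},\qquad |g_G(x)|\le C(1+|x|)^{-1+2a/\alpha}.$$
*Also $m(y)\le m(x)\{(1+x^2)/(1+y^2)\}^p$ for $0\le y\le x$.*

*Proof.* The derivative of $s^{2p}(1+\kappa s^2x^2)^{-p}$ in $s$ is $2ps^{2p-1}(1+\kappa s^2x^2)^{-p-1}$. This gives $\mathcal Tp_\kappa(x)=x\kappa p_\kappa(x)$, and hence the identity.

For the lower bound on $m$, restrict the mixture to $t/2<\kappa\le t$ with $t=\min(c,x^{-2})$. Since $\kappa^\alpha p_\kappa(x)\le c_\alpha|x|^{-2\alpha-1}$, we get $\mathbb E(\kappa^\alpha\mid X=x)\le C|x|^{2a-2\alpha}$ for $|x|\ge1$. Jensen's inequality then bounds $g_G$.

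The last assertion holds because $(1+\kappa x^2)/(1+\kappa y^2)$ is nondecreasing in $\kappa$. ∎

Let $f(t)=m(\sinh t)\cosh t$, the density of $\operatorname{arsinh}X_i$. For $\Xi\ge1$ let
$$K(t)=e^{-t^2}\,\frac{\sin\Xi t}{\pi t}.$$

**Lemma 5.2.** *For every $G$ we have $f(t+s)\le e^{C|s|}f(t)$. For $d=0,1$,*
$$|K*f^{(d)}(t)-f^{(d)}(t)|\le C\,\Xi^{3p+3}e^{-\pi\Xi/2}f(t),\qquad \int K^{(d)}(s)^2f(t-s)\,ds\le C\,\Xi^{2d+1}f(t).$$

*Proof.* The density $f$ is a mixture of the functions $c_\alpha\sqrt\kappa\cosh t\,(1-\kappa+\kappa\cosh^2t)^{-p}$. Their logarithmic derivatives are bounded by $2p+1$. This proves the first assertion, and the last follows from it and the Gaussian factor in $K$.

Let $z=t+\mathrm i\vartheta$ with $|\vartheta|\le\pi/2-1/\Xi$. Then $|\arg\cosh z|\le|\vartheta|$ and $|\cosh z|\ge\cos\vartheta\cosh t$. So $1-\kappa+\kappa\cosh^2z$ avoids the negative axis, and
$$|1-\kappa+\kappa\cosh^2z|\ge\cos^3\vartheta\,(1-\kappa+\kappa\cosh^2t).$$
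Since $|\cosh z|$ and $|\sinh z|$ are at most $\cosh t$, the function $f$ is analytic in this strip, with $|f^{(d)}(z)|\le C\Xi^{3p+3}f(t)$.

Shifting the contour, the Fourier transform of $s\mapsto e^{-s^2}f^{(d)}(t-s)$ is at most $C\Xi^{3p+3}f(t)e^{-(\pi/2-1/\Xi)|\xi|}$ in modulus. The difference $f^{(d)}(t)-K*f^{(d)}(t)$ is $(2\pi)^{-1}$ times the integral of this transform over $|\xi|>\Xi$. ∎

**Lemma 5.3.** *Let $\phi(z)=\pi^{-1/2}\int_0^1h(\xi)\cos(\xi z)\,d\xi$, where $h$ is real and $\int_0^1h^2=1$. There is a signed measure $\Delta$ on $(0,1]$ with $\|\Delta\|\le Ce^{\pi\Xi/2}$ such that*
$$m_\Delta(\sinh t)=e^{-t^2}\phi(\Xi t),\qquad t\in\mathbb R .$$

*Proof.* The map $t\mapsto\sinh^2t$ takes the strip $|\operatorname{Im}t|<\pi/2$ onto $\mathbb C\setminus(-\infty,-1]$, and identifies only $t$ and $-t$. The function $e^{-t^2}\phi(\Xi t)$ is even and entire. It therefore equals $F(\sinh^2t)$, where $F$ is analytic off the cut and continuous up to either side of it. Moreover $|F(\zeta)|\le Ce^{\pi\Xi/2}(1+|\zeta|)^{-2}$.

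Cauchy's formula gives a real function $\varrho$ with
$$F(x^2)=\int_1^\infty\frac{\varrho(y)}{y+x^2}\,dy,\qquad \int_1^\infty|\varrho|\le Ce^{\pi\Xi/2}.$$
Next, by the beta integral,
$$\frac1{y+x^2}=(p-1)\int_y^\infty\frac{(v-y)^{p-2}}{(v+x^2)^p}\,dv .$$
So for $y\ge1$ the function $(y+x^2)^{-1}$ is a positive mixture of the densities $p_{1/v}$ with $v\ge1$. The mixing measure has mass $\int(y+x^2)^{-1}dx\le\pi$. Integrating these measures against $\varrho$ gives $\Delta$. ∎

**Proof of Theorem 3.1.** Take $\Xi=(\ell+\sqrt\ell)/\pi$. From $n-1$ observations, with $T_l=\operatorname{arsinh}X_l$, form
$$\hat f(t)=\frac1{2(n-1)}\sum_{l=1}^{n-1}\{K(t-T_l)+K(t+T_l)\},\qquad \hat m(\sinh t)=\frac{\hat f(t)}{\cosh t}.$$
Define $\hat g$ by Lemma 4.3, with $\hat A=\mathcal T\hat m$ and $\bar g(x)=\log\ell/\log(2+|x|)$. As before, $\hat\theta_i=X_i-\hat g(X_i)$, with $X_i$ left out of $\hat g$. Since $\alpha>2a$, Lemma 5.1 gives $|g_G|\le\bar g$ for large $n$. Hence
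$$\mathrm{Reg}_n^{1/2}\le\Big\{n\int\frac{\mathbb E(\mathcal T\hat m-\mathcal Tm)^2}{m}\,dx\Big\}^{1/2}+3\Big\{n\int\bar g^2\,\frac{\mathbb E(\hat m-m)^2}m\,dx\Big\}^{1/2}. \tag{13}$$
Both integrands are even, so we state pointwise bounds for $x>0$.

*Bias.* Put $\delta_n=n^{-1/2}e^{-\sqrt\ell/3}$. By Lemma 5.2,
$$|\mathbb E\hat m-m|\le C\delta_nm,\qquad |\mathbb E\hat m'-m'|\le C\delta_n\,m/(1+x).$$
For $x\le1$, the first form in (11) shows that the bias of $\mathcal T\hat m$ is at most $C\delta_nm(x)$. For $x>1$ the same form bounds it by
$$C\delta_n\,x^{-2\alpha}\int_0^xy^{2\alpha-2}m(y)\,dy=\frac{C\delta_n}{2\alpha-1}\Big\{g_G(x)+\frac1x\Big\}m(x)\le C\delta_nm(x).$$
So the bias contributes $o(1)$ to (13).

*Variance away from zero.* Let $Z=\sqrt{n-1}\,(\hat m-\mathbb E\hat m)$. By Lemma 5.2,
$$\mathbb EZ(x)^2\le C\,\Xi\,m(x)/(1+x),\qquad \mathbb EZ'(x)^2\le C\,\Xi^3m(x). \tag{14}$$
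The second expression in braces in (13) is therefore $O(\ell\log^2\ell)$.

For $x>1$, use the second form in (11), Minkowski's inequality, (14) and the last assertion of Lemma 5.1. They give
$$\Big\{\frac{\mathbb E(\mathcal TZ(x))^2}{\Xi\,m(x)}\Big\}^{1/2}\le Cx^{-3/2}+Cx^{1/2-\alpha}\int_0^x(1+y)^{\alpha-3}\,dy .$$
The right side is square integrable on $(1,\infty)$ because $\alpha>1$. So the range $|x|>1$ contributes $O(\ell)$ to the first expression in braces in (13).

*Variance near zero.* For $0<x=z/\Xi\le1$, the two forms in (11) together with (14) give
$$\frac{\mathbb E(\mathcal TZ(x))^2}{\Xi^3\,m(x)}\le C\min(1,z^{-2}). \tag{15}$$
We now find the limit of the left side for fixed $z$.

As $\Xi\to\infty$, the function $\Xi^{-2}K'(v/\Xi)$ converges to the derivative of $\sin v/(\pi v)$, and it is bounded by $C(1+|v|)^{-1}e^{-v^2/(2\Xi^2)}$. By Lemma 5.2, $|\log\{f(v/\Xi)/m(0)\}|\le C|v|/\Xi$. The symmetrized limiting kernel is
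$$P(z,v)=\frac1\pi\int_0^1\cos(\xi z)\cos(\xi v)\,d\xi .$$
The centring of $Z$ and the derivative of $1/\cosh t$ give terms of smaller order. Dominated convergence now yields, uniformly in $G$,
$$\frac{\mathbb E\,Z'(z_1/\Xi)Z'(z_2/\Xi)}{\Xi^3\,m(0)}\to\int\partial_zP(z_1,v)\,\partial_zP(z_2,v)\,dv=\frac1\pi\int_0^1\xi^2\sin(\xi z_1)\sin(\xi z_2)\,d\xi .$$
By the first form in (11), the left side of (15) tends to $W(z)$. From (15) and (12),
$$\int_{-1}^1\frac{\mathbb E(\mathcal TZ)^2}{m}\,dx\sim\frac{\Xi^2}{2(4\alpha-1)},$$
uniformly over $\mathcal G(a,c)$. Insert these bounds into (13) and multiply the regret by $2\beta$. ∎

**Proof of Theorem 3.2.** (a) The upper bound follows from Theorem 3.1. For the lower bound, fix $0<\eta<1$ and an integer $J$, and take $\Xi=(1-\eta)\ell/\pi$.

Let $h_1,h_2,\dots$ be a real orthonormal basis of $L^2(0,1)$. The corresponding functions $\phi_j$ of Lemma 5.3 are orthonormal in $L^2(\mathbb R)$. That lemma gives $\Delta_1,\dots,\Delta_J$ such that, for large $n$,
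$$m_{\Delta_j}(\sinh t)=(1-\eta)\{m_0(0)\,\Xi\}^{1/2}e^{-t^2}\phi_j(\Xi t),\qquad \|\Delta_j\|\le n^{1/2-\eta/3}.$$
The function $e^{-2t^2}m_0(0)\cosh t/m_0(\sinh t)$ is bounded and continuous, and equals 1 at $t=0$. Hence the Gram matrix of the $m_{\Delta_j}$ in $L^2(1/m_0)$ tends to $(1-\eta)^2I$, and (7) holds for large $n$. Lemma 5.1 supplies the other hypotheses of Lemma 4.4.

By Lemma 5.1 and (11), for each fixed $z$,
$$\Xi^{-3/2}A_{\Delta_j}(z/\Xi)\to(1-\eta)\,m_0(0)^{1/2}\,\mathcal T\phi_j(z).$$
Lemma 4.4 and Fatou's lemma give
$$\liminf_{n\to\infty}\frac{\mathrm{Reg}_n^*}{\ell^2}\ge\frac{(1-\eta)^4}{\pi^2}\int_{\mathbb R}\sum_{j\le J}(\mathcal T\phi_j)^2\,dz .$$
By Parseval's identity in $L^2(0,1)$, $\sum_{j\ge1}(\mathcal T\phi_j)^2=W$. Let $J\to\infty$ and $\eta\to0$, use (12), and multiply by $2\beta$.

(b) Choose $a'$ with $\alpha/2<a'<\min(a,\alpha)$. Put
$$x_n=n^{1/(2a')},\qquad \kappa'=x_n^{-2},\qquad \kappa''=n^{1/\alpha}\kappa'\le1 .$$
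For large $n$, both of the following priors lie in $\mathcal C(G_0,\epsilon)$:
$$G=(1-\epsilon)G_0+\epsilon\,\delta_{\kappa''},\qquad G'=G+\frac{\delta_{\kappa'}-\delta_{\kappa''}}{2n}.$$
The corresponding laws of $n-1$ observations can be coupled to agree with probability at least $1/2$.

Let $x\in[x_n,2x_n]$. Since $p_\kappa(x)\le C\kappa^{-a'}x^{-2a'-1}$ and $\int\kappa^{-a'}dG_0<\infty$, we have $m_0(x)\le C/(nx_n)$. Also $p_{\kappa''}(x)\asymp1/(nx_n)$ and $p_{\kappa'}(x)\asymp1/x_n$. On this interval, therefore,
$$m_G\asymp\frac1{nx_n},\qquad m_{G'}\ge(1+C^{-1})m_G,\qquad A_G\ge\frac{\kappa''}{Cn},\qquad A_{G'}\le A_G+\frac{C\kappa'}n .$$
As $\kappa'=o(\kappa'')$, it follows that $g_G-g_{G'}\ge C^{-1}x_n\kappa''$ there.

By the coupling, the mean squared errors of any estimator under the two priors sum to at least $\frac14\{g_G(x)-g_{G'}(x)\}^2$. Integrate over $[x_n,2x_n]$ against $\min(m_G,m_{G'})$, and sum the $n$ terms of (1). This gives
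$$\mathrm{Reg}_n^*\ge C^{-1}(x_n\kappa'')^2=C^{-1}n^{2/\alpha-1/a'},$$
and the exponent is positive. ∎

## 6 Final Remarks

The results concern risk averaged over the hierarchical model, with the variance prior given. They complement worst-case bounds over nearly black vectors and do not rely on them. The global parameter may be unknown, but the class $\mathcal G(a,c)$ is held fixed, so we do not cover $\tau_n$ tending to zero at a polynomial rate. We also leave open the boundary case $\alpha=2a$, and local priors with light tails.

Our estimators were built to attain the constants, and their lower order terms may matter at practical sample sizes. A natural next question is whether the nonparametric maximum likelihood estimator of $G$, or a fully Bayesian procedure, attains the same constants.
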